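# Sample Complexity of Data-Driven Predictive Control for Nonlinear Systems with Bounded Speed

Claude

*Autonomous unpublished manuscript*

**Abstract.** We ask how many sample trajectories are needed to certify a control that was optimized on those same samples. We consider known nonlinear systems with $m$ input values and speed at most $M$, stage rewards that are 1-Lipschitz with values in $[0,B]$, and disturbances with arbitrary dependence in time. We prove that $N$ independent samples estimate the expected reward of all input sequences at once, with error $O((M\Theta+B)\sqrt{\log m\,\log N/N})$. Here $\Theta$ is a memory time, determined by the Euclidean Lipschitz constant of the one-step map. The bound is independent of the dimension and stays finite as the time step vanishes. For contracting systems it is also uniform in the horizon. For nonexpansive systems with $M\Theta\ge B$ and a small time step, no method can improve it by more than a factor of order $\sqrt{\log N}$. We obtain weaker bounds, together with a guarantee on constraints, for Lipschitz systems that are only incrementally stable. These apply to a free-flow model of highway speed-limit control.

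## I. Introduction

Predictive controllers for uncertain systems are often designed from recorded data. One simulates the system on $N$ sample trajectories of the disturbance and optimizes the input on these simulations. There is one decision per time step, so decisions can far outnumber samples, and the optimizer may fit the noise.

Li, Fooladivanda and Martínez [1] studied this design for systems that are affine in the state and in a finite-valued control, with highway speed limits as the application. Following [2], they place a Wasserstein ball around the simulated trajectories and prove an out-of-sample certificate for each fixed input. For $n$ states and $T$ steps, the radius decays like $N^{-1/(nT)}$ [3]. General control-affine systems were left to future work.

Other approaches give better rates. A union bound over the $m^T$ input sequences gives an error of order $\sqrt{T\log m/N}$ [4]. Wasserstein radii of order $N^{-1/2}$ are valid once the complexity of the class of rewards is known [5]. The scenario approach uses a sample size proportional to the number of decisions [6], which can be avoided for linear systems if only the average violation frequency matters [7].

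Some results do not involve the number of steps. Melnikov and Milz [8] obtain the rate $N^{-1/2}$ for control-affine systems with random parameters, by confining the relevant controls to a Sobolev ball. See [9] for asymptotic results in that setting. Bounds for flows and deep residual networks [10]–[12] are also of this type, but they deteriorate exponentially with the horizon, even for stable flows. This leaves a basic question: *How many samples does it take to certify all inputs at once, and which property of the system sets this number?*

*Statement of Contributions.* We assume a finite input set, bounded speed, bounded Lipschitz rewards and i.i.d. sample trajectories.

1. We show that the number of decisions $T$ can be replaced by $(1+M\Theta/B)^2$, up to a factor $\log N$ (Section III). The quantity $M\Theta$ is the distance that the state can travel within its memory time. The result covers time-varying disturbance feedback and needs no regularity in time.
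2. For Lipschitz, incrementally stable systems we prove a similar bound with additional factors. We also certify, jointly in time, constraints that the samples satisfy with a margin (Section IV).
3. We prove a lower bound for all methods, using a scalar linear system (Section V). Among nonexpansive systems with $M\Theta\ge B$ and a small time step, nonlinearity and dimension therefore cost at most one logarithm in the worst-case sample size.
4. For the highway of [1] with bounded data, we certify the average flow with a sample size independent of the time step and the horizon (Section VI).

The main tool is an inequality for mutual information under switched contractions (Lemma III.1). Without switching, it follows from the entropic Kneser–Poulsen theorem of Aishwarya and Li [13]. Our proof uses the standard interpolation of that subject [14] and the identities of [15], [16]. Chaining with mutual information is due to [17], [18]. Section IV adapts Maurey's empirical method [19] and the margin argument of [20].

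*Notation:* $|\cdot|$ is the Euclidean norm, logarithms are natural, and $C,c$ are positive universal constants. For a random vector, $\|X\|_q=(\mathbb E|X|^q)^{1/q}$ and $\operatorname{sd}(X)=\|X-\mathbb EX\|_2$. We write $I(\cdot\,;\cdot)$ for mutual information and $\mathsf H$ for Shannon entropy. All maps are measurable.

## II. Problem Formulation

### A. System and Reward

Let $\xi$ collect all uncertain quantities, including the initial state and the whole disturbance path. Its law $\mathbb P$ is arbitrary and unknown. The state starts at $x_0(\xi)\in\mathbb R^n$ and obeys

$$x_{t+1}=F_t(x_t,u_t,\xi):=x_t+\delta f_t(x_t,u_t,\xi),\qquad 0\le t<T .$$

The inputs lie in a set $\mathcal U$ with $m\ge2$ elements. The physical horizon is $H=T\delta$. Given weights $p_t\ge0$ that sum to one, the goal is to maximize

$$J=\mathbb E\sum_{t=0}^Tp_t\,\ell_t(x_t,u_t,\xi).$$

This covers terminal, average and discounted rewards.

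**Assumption II.1 (Bounded speed and rewards).** A set $\mathcal X\subset\mathbb R^n$ contains $x_0(\xi)$ and is mapped into itself by every $F_t(\cdot,a,\xi)$, $a\in\mathcal U$. On $\mathcal X$ we have $|f_t|\le M$, and each $\ell_t(\cdot,a,\xi)$ is 1-Lipschitz with values in $[0,B]$.

**Assumption II.2 (One-step Lipschitz constant).** Each $F_t(\cdot,a,\xi)$ is $\lambda$-Lipschitz on $\mathcal X$, where $\lambda>0$.

Define

$$\Theta=\delta\sum_{j=0}^{T-1}\lambda^j,\qquad \Lambda=M\Theta. \tag{1}$$

If $\lambda=1$, then $\Theta=H$. If the system contracts at rate $\mu>0$, meaning $\lambda=1-\mu\delta$, then $\Theta\le1/\mu$. For $\lambda\le1$ we have $(1-\lambda)\Theta/\delta=1-\lambda^T$ and $\Theta/H\ge\lambda^T$, so

$$\delta/\Theta\le1-\lambda+1/T. \tag{2}$$

### B. Policies and Data

A policy $\pi$ applies $u_t=\pi_t(\xi)$, where each $\pi_t$ is chosen freely from a countable class $\Pi_t$. Causal disturbance feedback is a special case. Let $m_N\ge2$ bound the number of input patterns that any single class $\Pi_t$ produces on any $N$ values of $\xi$. For open-loop inputs, $m_N=m$. For classes of Natarajan dimension $d\ge1$, one can take $m_N=(Nm^2)^d$ [21].

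We are given i.i.d. samples $\xi^{(1)},\dots,\xi^{(N)}$, with $N\ge2$. Let $\hat J(\pi)$ be the sample average of the reward, and put

$$\mathcal E=\sup_\pi|\hat J(\pi)-J(\pi)| .$$

If $\mathcal E\le\epsilon$, then $\hat J(\hat\pi)-\epsilon$ is a valid certificate for any policy $\hat\pi$ computed from the data. A maximizer of $\hat J$ is then $2\epsilon$-optimal in its class.

**Remark II.1 (Small sensitivity is not enough).** It does not suffice that each input changes the reward by only $1/T$. Take $e^{T/8}$ binary words $z$ at mutual Hamming distance $d_H\ge T/4$, and independent fair bits $\xi_z$. Consider the reward $\sum_z\xi_z\,(1/8-d_H(u,z)/T)_+$. For large $T$ and $N\le T/8$, with high probability some word has $\hat J=1/8$, although $J=1/16$. A proof must therefore use the way in which inputs act on the state.

## III. Performance Guarantees

We proceed in three steps. We measure the richness of a random state through a Gaussian channel, bound how much one controlled step can add, and convert the result into a bound on overfitting. All proofs are in the Appendix.

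**Step 1: (A measure of richness)** Let $X$ be a random vector with finitely many values. Let $Y=\sqrt s\,X+Z$, where $Z$ is an independent standard Gaussian vector. Define

$$I_X(s)=I(X;Y),\qquad \mathcal A(X)=\Big(\int_0^\infty\frac{I_X(s)^2}{s^2}\,ds\Big)^{1/2}.$$

The functional $\mathcal A$ vanishes on constants and is invariant under translations and isometric embeddings. Since $I_{\lambda X}(s)=I_X(\lambda^2s)$, it satisfies $\mathcal A(\lambda X)=\lambda\mathcal A(X)$.

**Step 2: (Effect of one controlled step)** An input carries up to $\log m$ nats, however small its effect. The next lemma weights this information by the displacement of the state.

**Lemma III.1 (Switched contractions).** Let $X,X'\in\mathbb R^d$ and $U$ be random variables on a finite probability space. Suppose that $|X'(i)-X'(j)|\le|X(i)-X(j)|$ for all outcomes $i,j$ with $U(i)=U(j)$. Then

$$\mathcal A(X')\le\mathcal A(X)+\frac{\pi}{\sqrt2}\,\sqrt{\mathsf H(U)}\;\operatorname{sd}(X'-X).$$

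**Step 3: (From richness to overfitting)** A vector with small $\mathcal A$ cannot correlate strongly with random signs.

**Lemma III.2 (Correlation with random signs).** Let $\sigma$ be uniform on $\{\pm1\}^N$, and let $R\in\mathbb R^N$ be a function of $\sigma$. If $\mathcal A(R)\le A$ and $\operatorname{sd}(R)\le A$, then $\mathbb E\langle\sigma,R\rangle\le12A\sqrt{\log N}$.

**Theorem III.1 (Uniform performance guarantee).** Let Assumptions II.1 and II.2 hold, and let $\beta\in(0,1)$.

(i) With probability at least $1-\beta$,

$$\mathcal E\le288\,(\Lambda+B)\sqrt{\frac{\log m_N\,\log N}{N}}+B\sqrt{\frac{\log(2/\beta)}{2N}} .$$

(ii) Suppose also that $\lambda\le1$ and that each $f_t(\cdot,a,\xi)$ is $L$-Lipschitz on $\mathcal X$. Then the first term can be replaced by

$$C\big((1+L^2\Theta^2)\Lambda+B\big)\sqrt{\frac{\log m_N}{N}} .$$

The number $m_N$ refers to a single time step. For a contracting system, a feedback law that is tuned separately at every step thus has a guarantee that does not worsen with the number of steps.

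Since the dimension is absent from the bound, the whole trajectory can be stored in the state.

**Corollary III.1 (Rewards of the whole trajectory).** Let the dynamics be as in Theorem III.1, with $\lambda\le1$. Let the reward be $\ell(x_0,\dots,x_T,\xi)\in[0,B]$, and suppose it is 1-Lipschitz for the norm $(\frac1{T+1}\sum_t|x_t|^2)^{1/2}$. Then part (i) holds with $\Lambda=MH$.

**Remark III.1 (Control-affine systems in continuous time).** Consider $\dot x=f^0(t,x,\xi)+\sum_iu_if^i(t,x,\xi)$, with $u$ in a polytope with $m$ vertices. Let the fields be bounded, measurable in $t$ and Lipschitz in $x$. Suppose that every input gives speed at most $M$ and one-sided Lipschitz constant $\nu$. The flows over steps of length $\delta$ then satisfy our assumptions with $\lambda=e^{\nu\delta}$.

Vertex-valued inputs on dyadic grids are weak-$*$ dense, and the terminal state is weak-$*$ continuous in the input. For terminal rewards $\ell(x(H),\xi)$, part (i) therefore holds over all measurable open-loop inputs, with $\Lambda=M\int_0^He^{\nu t}dt$.

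**Remark III.2 (Reusing samples in a receding horizon).** Suppose that $x_{t+1}=F(x_t,u_t,\xi_t)$ satisfies our assumptions for all disturbance values, with contraction rate $\mu$. Let the same samples be used at every planning time, so that the current state depends on them. If the plant's disturbances are independent of the samples, we can condition on their past values and prepend the elapsed steps to the horizon. Theorem III.1 then covers all past inputs and all plans. At each given planning time, the certificate for the predicted reward under $\mathbb P$ is valid with probability $1-\beta$, with $\Lambda\le M/\mu$.

## IV. Incremental Stability and Constraints

Many stable systems, including highways, are not contractions in the Euclidean norm. In this section we consider open-loop inputs and replace Assumption II.2.

**Assumption IV.1 (Incremental stability).** Each $f_t(\cdot,a,\xi)$ is $L$-Lipschitz on $\mathbb R^n$. There are $G\ge1$ and $\lambda\in(0,1]$ with the following property. For every $\xi$, any composition of $j$ maps $F_t(\cdot,a,\xi)$, in any order and with repetitions, is $G\lambda^j$-Lipschitz on $\mathbb R^n$.

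Define $\Theta$ by (1), and put $\Lambda_*=G(1+L\Theta)M\Theta$.

We approximate each trajectory by one that reads few inputs. Split $\{0,\dots,T-1\}$ into consecutive blocks of length $b$, the last possibly shorter. Draw one time uniformly and independently from each block, and let $\tau(t)$ be the time drawn in the block of $t$. Set

$$\tilde x_0=x_0,\qquad\tilde x_{t+1}=F_{\tau(t)}(\tilde x_t,u_{\tau(t)},\xi).$$

For $b=1$, this is the true trajectory.

**Lemma IV.1 (Resampling in time).** Let Assumptions II.1 and IV.1 hold, and let $b\delta\le\Theta$. For all $u$, $\xi$, $t$ and $q\ge2$,

$$\|x_t-\tilde x_t\|_q\le C\Lambda_*\sqrt{qb\delta/\Theta}.$$

We allow uncertain state constraints $c_t(x_t,\xi)\le0$ for $t\le T$, and a known mixed constraint $g(x_t,u_t)\le0$ for $t<T$. All are 1-Lipschitz in the state. Let $V(u,\xi)$ be the maximum of these constraint values along the trajectory. Let $m'$ be the number of distinct functions $\max_{a\in S}g(\cdot,a)$ on $\mathcal X$, over nonempty $S\subset\mathcal U$. Then $m'\le2^m$, and we take $m'=1$ when $g$ is absent.

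**Theorem IV.1 (Performance and joint constraint guarantees).** Let Assumptions II.1 and IV.1 hold, and consider open-loop inputs. Each statement below holds with probability at least $1-\beta$.

(i) We have

$$\mathcal E\le C\big(\Lambda_*\log^{3/2}N+B\big)\sqrt{\frac{\log m}N}+B\sqrt{\frac{\log(2/\beta)}{2N}} .$$

(ii) Fix a margin $\eta>0$, and put $K=(H/\Theta)\max\{1,\Lambda_*/\eta\}^2$. Every $u$ with $V(u,\xi^{(l)})\le-\eta$ for all $l$ satisfies

$$\mathbb P\big(V(u,\xi)>0\big)\le\frac CN\Big(K\log(NK)\log(mm')+\log\frac2\beta\Big).$$

## V. A Lower Bound

**Theorem V.1 (Necessary number of samples).** Let $\lambda\in(0,1]$ and $\delta M\Lambda\le B^2/16$. There is a scalar system with a terminal reward, affine in the state and the input, that satisfies Assumptions II.1 and II.2 with $L\Theta\le1$ and has the following property. For every randomized method that maps $N$ samples to an open-loop input $\hat u$, some law $\mathbb P$ gives

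$$\max_uJ(u)-\mathbb EJ(\hat u)\ge\frac1{70}\min\Big\{B,\ \Lambda,\ \Lambda\sqrt{\frac{\log m}N}\Big\}.$$

Suppose in addition that $\Lambda\ge B$ and $\epsilon<B/70$, and put $D=\Lambda^2\log m/\epsilon^2$. In the worst case, an expected loss of at most $\epsilon$ requires $cD$ samples. By Theorem III.1, $CD\log D$ samples suffice. Over the systems with $L\Theta\le1$, the exact order is $D$.

## VI. Application to Highway Speed Limits

In the free-flow model of [1], segment $e\in\{1,\dots,n\}$, $n\ge2$, holds $x_e$ vehicles. Its density is $\rho_e=x_e/\mathrm{len}_e$, its speed limit $u_e$ lies in a finite set $\Gamma$, and its flow is $\phi_e=u_e\rho_e$. The dynamics are

$$x_1^+=x_1+\delta(\omega(t)-\phi_1),\qquad x_e^+=x_e+\delta(\kappa_e(t)\phi_{e-1}-\phi_e)\quad(e\ge2).$$

Here $\omega$ is the inflow and $\kappa_e$ is the net effect of the ramps. We assume that $0\le\omega\le\bar\omega$, that $0\le\kappa_e\le\bar\kappa$ with $\bar\kappa\ge1$, and that the initial state is nonnegative and bounded. We also assume $0<a_-\le u_e/\mathrm{len}_e\le a_+\le1/\delta$. The reward is the time average of $\sum_e\phi_e$.

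Let $w_e$ be the wave speed, $\bar\rho_e$ the jam density and $\bar f_e$ the capacity. The no-congestion constraints of [1] are implied by

$$\phi_e\le w_e(\bar\rho_e-\rho_e),\qquad\bar\kappa\,\phi_{e-1}\le\min\{\bar f_e,\ w_e(\bar\rho_e-\rho_e)\}, \tag{3}$$

where the second inequality is imposed for $e\ge2$.

**Corollary VI.1 (Certified speed limits).** There is a constant $C_0$ that depends on the highway parameters and the bounds above, but not on $\delta$, $T$ or $\mathbb P$, such that each statement below holds with probability at least $1-\beta$.

(i) Over all open-loop schedules, $\mathcal E\le C_0\sqrt{(\log^3N+\log(2/\beta))/N}$.

(ii) Fix $\eta\in(0,1]$, and put $K_0=(1+H)/\eta^2$. Suppose a schedule satisfies (3) with slack $\eta$ on every sample, at all times $t<T$. Then its probability of violating (3) at any such time is at most $C_0\big(K_0\log(NK_0)+\log(2/\beta)\big)/N$.

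## VII. Conclusions

For systems with bounded speed and finitely many input values, the worst-case data requirement is governed by speed and memory. Refining the time grid adds decisions, but the required number of samples stays bounded.

The results are statistical and do not make the sample problem easier to solve. Their constants are too large to justify the two or three samples used in the experiments of [1]. We do not know whether the factor $\sqrt{\log N}$ is needed when $L\Theta$ is large. We do not claim optimality for $\lambda>1$ or for Theorem IV.1.

## Appendix

We use the following standard facts. Facts (F2)–(F4) can be found in [22].

**(F1)** Let $\operatorname{mmse}_X(s)=\mathbb E|X-\mathbb E[X|Y]|^2$. This function is nonincreasing, and $I_X(s)=\frac12\int_0^s\operatorname{mmse}_X$ [15]. Hence $I_X(2s)\le2I_X(s)$ and $\operatorname{mmse}_X(s)\le2I_X(s)/s\le\operatorname{sd}(X)^2$.

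**(F2)** Given the data, let $\mathcal R_t\subset[0,B]^N$ be the finite set of vectors of stage-$t$ rewards produced by all policies. Put $\mathfrak r_t=N^{-1}\mathbb E_\sigma\max_{r\in\mathcal R_t}\langle\sigma,r\rangle$. If $\mathfrak r_t\le\mathfrak r$ for all $t$ and all data, then $\mathcal E\le2\mathfrak r+B\sqrt{\log(2/\beta)/(2N)}$ with probability at least $1-\beta$. This is symmetrization and the bounded differences inequality, applied to each sign of $\hat J-J$.

**(F3)** Let $\mathsf w(S)=\mathbb E\max_{x\in S}\langle Z,x\rangle$ be the Gaussian width. A $k$-Lipschitz map multiplies $\mathsf w$ by at most $k$. If a union of $j$ sets $S_i$ has diameter $D$, its width is at most $\max_i\mathsf w(S_i)+D\sqrt{2\log j}$. Also, $N\mathfrak r_t\le\sqrt{\pi/2}\,\mathsf w(\mathcal R_t)$.

**(F4)** Let $\mathcal N(\epsilon)$ be the covering number of $\mathcal R_t$ for the norm $|\cdot|/\sqrt N$. For $0<\epsilon_0\le B$, we have $\mathfrak r_t\le C\epsilon_0+CN^{-1/2}\int_{\epsilon_0}^B\sqrt{\log\mathcal N(\epsilon)}\,d\epsilon$.

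**(F5)** Independent centered vectors with $|Z_i|\le k_i$ satisfy $\|\sum_iZ_i\|_q\le C(q\sum_ik_i^2)^{1/2}$ for $q\ge2$ [23].

### Proof of Lemma III.1

**Step 1: (Interpolation)** By translation, assume $\mathbb E(X'-X)=0$. For $\theta\in[0,\pi]$, define

$$X_\theta=\Big(\frac{X+X'}2+\cos\theta\,\frac{X-X'}2,\ \ \sin\theta\,\frac{X-X'}2\Big)\in\mathbb R^{2d}.$$

Then $X_0=(X,0)$, $X_\pi=(X',0)$ and $\|\dot X_\theta\|_2=\frac12\operatorname{sd}(X'-X)$. Moreover,

$$|X_\theta(i)-X_\theta(j)|^2=\frac{1+\cos\theta}2|X(i)-X(j)|^2+\frac{1-\cos\theta}2|X'(i)-X'(j)|^2 .$$

This is nonincreasing in $\theta$ when $U(i)=U(j)$. For such pairs,

$$\big\langle\dot X_\theta(i)-\dot X_\theta(j),\ X_\theta(i)-X_\theta(j)\big\rangle\le0. \tag{4}$$

**Step 2: (Derivative of the information)** Let $Y=\sqrt sX_\theta+Z$ have density $\varphi$, and put $\hat X=\mathbb E[X_\theta|Y]$. Up to an additive constant, $I_{X_\theta}(s)=-\int\varphi\log\varphi$. Since $\varphi$ is a finite Gaussian mixture, we may differentiate under the integral and integrate by parts. We have

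$$\partial_\theta\varphi=-\sqrt s\,\operatorname{div}\big(\varphi\,\mathbb E[\dot X_\theta|Y=\cdot]\big),\qquad\nabla\log\varphi(Y)=-\sqrt s\,(X_\theta-\hat X)-Z.$$

As $Z$ is independent of $\dot X_\theta$, it follows that

$$\partial_\theta I_{X_\theta}(s)=-\sqrt s\,\mathbb E\langle\dot X_\theta,\nabla\log\varphi(Y)\rangle=s\,\mathbb E\langle\dot X_\theta,X_\theta-\hat X\rangle .$$

Put $\hat X^U=\mathbb E[X_\theta|Y,U]$. Given $(Y,U)$, draw two independent outcomes $i,j$ from the conditional law. They have the same value of $U$. The quantity $\mathbb E\langle\dot X_\theta,X_\theta-\hat X^U\rangle$ is half the expectation of the left side of (4), so it is nonpositive. By Cauchy–Schwarz,

$$\frac1s\,\partial_\theta I_{X_\theta}(s)\le\|\dot X_\theta\|_2\sqrt{D_\theta(s)},\qquad D_\theta(s):=\mathbb E|\hat X^U-\hat X|^2. \tag{5}$$

**Step 3: (Cost of the input)** By orthogonality, $D_\theta(s)$ is the mean-square error of $\hat X$ minus that of $\hat X^U$. Apply (F1) with and without conditioning on $U$. With $Y$ taken at level $S$, we get

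$$\int_0^SD_\theta(s)\,ds=2I(X_\theta;Y)-2I(X_\theta;Y|U)=2I(U;Y)\le2\mathsf H(U).$$

So $\sqrt{D_\theta}$ has norm at most $\sqrt{2\mathsf H(U)}$ in $L^2(0,\infty)$. Integrating (5) gives

$$\frac{I_{X'}(s)}s\le\frac{I_X(s)}s+\frac{\operatorname{sd}(X'-X)}2\int_0^\pi\sqrt{D_\theta(s)}\,d\theta .$$

Minkowski's inequality in $L^2(0,\infty)$ completes the proof. ∎

### Proof of Lemma III.2

Assume $A>0$. Put $k=\lceil2\log_2N\rceil$, $s_j=2^j/A^2$ and $I_j=I_R(s_j)$ for $0\le j\le k$. Since $I_R$ is nondecreasing, $\int_{s_j}^{2s_j}I_R^2s^{-2}ds\ge I_j^2/(2s_j)$. Hence

$$\sum_{j=0}^kI_j^2/s_j\le2A^2. \tag{6}$$

Let $W$ be an independent Brownian motion, and let $\mathcal F_j$ be generated by $(sR+W_s)_{s\le s_j}$. The endpoint of this path is a sufficient statistic, so $I(\sigma;\mathcal F_j)=I_j$. Put $R_j=\mathbb E[R|\mathcal F_j]$ and $\bar\sigma_j=\mathbb E[\sigma|\mathcal F_j]$. Independence of the signs and Pinsker's inequality give

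$$\mathbb E|\bar\sigma_j|^2\le2\sum_lI(\sigma_l;\mathcal F_j)\le2I_j .$$

Now write

$$\mathbb E\langle\sigma,R\rangle=\mathbb E\langle\bar\sigma_0,R_0-\mathbb ER\rangle+\sum_{j<k}\mathbb E\langle\bar\sigma_{j+1},R_{j+1}-R_j\rangle+\mathbb E\langle\sigma,R-R_k\rangle .$$

We bound the three parts by Cauchy–Schwarz, (F1) and (6).

- The first is at most $\sqrt{2I_0}\operatorname{sd}(R)\le\sqrt{s_0}\operatorname{sd}(R)^2\le A$.
- The $j$th summand is at most $\sqrt{2I_{j+1}\operatorname{mmse}_R(s_j)}\le\sqrt8\,I_j/\sqrt{s_j}$. The sum is therefore at most $4A\sqrt k$.
- We have $\operatorname{mmse}_R(s_k)\le2\sqrt2A/\sqrt{s_k}\le2\sqrt2A^2/N$. The last part is therefore at most $1.7A$.

Finally, $k\le3\log_2N$ gives $2.7+4\sqrt k\le12\sqrt{\log N}$. ∎

### Proof of Theorem III.1

Fix the data and a time $t\le T$, and put $h=\log m_N$. By (F2), it suffices to bound $\mathfrak r_t$.

**Step 1: (Stacked trajectories)** For each $\sigma$, choose a policy whose reward vector $R$ maximizes $\langle\sigma,r\rangle$ over $\mathcal R_t$. Under this policy, let $X_j\in\mathbb R^{nN}$ stack the $N$ states at time $j$, and let $U_j$ list the $N$ inputs. These are functions of $\sigma$. The vector $X_0$ is constant, and $\mathsf H(U_j)\le h$.

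Lemma III.1 applies to $(\lambda X_j,X_{j+1},U_j)$. By induction,

$$\mathcal A(X_t)\le\frac\pi{\sqrt2}\sqrt h\sum_{j<t}\lambda^{t-1-j}\Big(\sqrt N\delta M+|1-\lambda|\operatorname{sd}(X_j)\Big). \tag{7}$$

**Step 2: (Size of the sum)** The distance $d_j$ between two trajectories with the same $\xi$ obeys $d_{j+1}\le\lambda d_j+2\delta M$. Thus $d_j\le2\Lambda$ and $\operatorname{sd}(X_j)\le2\sqrt N\Lambda$.

If $\lambda\le1$, then $(1-\lambda)\Lambda\le\delta M$, and the sum in (7) is at most $3\sqrt N\Lambda$. If $\lambda>1$, we use $\operatorname{sd}(X_j)\le\sqrt Nj\delta M$ and

$$\sum_{j<t}j(\lambda-1)\lambda^{t-1-j}=\sum_{i=1}^{t-1}(\lambda^i-1)\le\Theta/\delta .$$

The sum is then at most $2\sqrt N\Lambda$.

**Step 3: (Proof of (i))** Embed $\mathbb R^N$ in $\mathbb R^{nN}$. Lemma III.1 applies to $(X_t,R,U_t)$, and $\operatorname{sd}(R-X_t)\le\sqrt N(B/2+2\Lambda)$. Therefore

$$\mathcal A(R)\le\frac\pi{\sqrt2}\sqrt{hN}\,(5\Lambda+B/2)\le A:=12\sqrt{hN}\,(\Lambda+B).$$

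Also $\operatorname{sd}(R)\le A$. Lemma III.2 gives $\mathfrak r_t\le144(\Lambda+B)\sqrt{h\log N/N}$.

**Step 4: (Proof of (ii))** Increasing $L$ if necessary, assume $L\ge1/\Theta$. Let $S_j$ be the set of stacked states at time $j$. Let $\mathbf f_U$ be the stacked field at that time for the input pattern $U$. With $r=\delta+1/(2L^2\Theta)$,

$$S_{j+1}\subset\Big(1-\frac\delta r\Big)S_j+\frac\delta r\bigcup_U(\mathrm{id}+r\mathbf f_U)(S_j). \tag{8}$$

For any vectors $y,z$,

$$|y+rz|^2=|y|^2+\frac r\delta\big(|y+\delta z|^2-|y|^2\big)+r(r-\delta)|z|^2 .$$

Using $\sqrt{1+v}\le1+v/2$, we see that $\mathrm{id}+r\mathbf f_U$ stretches distances by at most $1-r(1-\lambda^2)/(2\delta)+r/(4\Theta)$. The union in (8) has diameter at most $2\sqrt N(\Lambda+rM)$. By (F3) and (2),

$$\mathsf w(S_{j+1})\le\Big(1-\frac{1-\lambda}4+\frac1{4T}\Big)\mathsf w(S_j)+C\sqrt{hN}\,\delta M(1+L^2\Theta^2).$$

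The first $T$ powers of the factor in parentheses sum to at most $C\min\{T,1/(1-\lambda)\}$. By (2), this is at most $2C\Theta/\delta$. Hence $\mathsf w(S_t)\le C\sqrt{hN}(1+L^2\Theta^2)\Lambda$.

Finally, $\mathcal R_t$ is a union of at most $m_N$ images of $S_t$ under 1-Lipschitz maps. Its diameter is at most $B\sqrt N$. Fact (F3) completes the proof. ∎

### Proof of Corollary III.1

Take as state $T+1$ copies of $x$, scaled by $(T+1)^{-1/2}$ and indexed by $0,\dots,T$. At step $t$, apply $F_t$ to the copies with index greater than $t$ and leave the others fixed. This system is nonexpansive and has speed at most $M$. Its terminal state is the scaled trajectory. Apply Theorem III.1(i) with $\lambda=1$. ∎

### Proof of Lemma IV.1

**Step 1: (Filtered sampling error)** Let $v_t=f_t(x_t,u_t,\xi)$ and $\vartheta=\delta/\Theta\le1$. Define $W_0=0$ and

$$W_{t+1}=(1-\vartheta)W_t+\delta(v_t-v_{\tau(t)}).$$

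The weights $(1-\vartheta)^{t-1-s}$ increase to one. So $W_t$ is a convex combination of sums $\delta\sum_{s=r}^{t-1}(v_s-v_{\tau(s)})$. Complete blocks have mean zero, and each sum has at most two incomplete blocks. Thus $|\mathbb EW_t|\le4Mb\delta$.

The centered contributions of the blocks to $W_t$ are independent. They are bounded by numbers $k_i$ with $k_i\le2Mb\delta$ and $\sum_ik_i\le2M\Theta$. Fact (F5) and $b\delta\le\Theta$ give

$$\|W_t\|_q\le CM\sqrt{q\Theta b\delta}. \tag{9}$$

**Step 2: (Propagation)** Put $y_t=x_t-W_t$ and $\tau=\tau(t)$. Then $y_{t+1}=y_t+\vartheta W_t+\delta v_\tau$. Since $|x_\tau-y_t|\le Mb\delta+|W_t|$,

$$|y_{t+1}-F_\tau(y_t,u_\tau,\xi)|\le(\vartheta+\delta L)|W_t|+\delta LMb\delta .$$

A defect at step $s$ is amplified by at most $G\lambda^{t-1-s}$ at time $t$. Telescoping gives

$$\|y_t-\tilde x_t\|_q\le G(1+L\Theta)\max_s\|W_s\|_q+GL\Theta Mb\delta .$$

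The claim follows from (9). ∎

### Proof of Theorem IV.1

**Step 1: (A counting principle)** Suppose that a random set of at most $Q$ points comes within $\epsilon$ of each given point of a finite set $S$ with probability at least $1/2$. Then $S$ has a $2\epsilon$-cover of size at most $2Q$.

To see this, take a maximal subset of $S$ with mutual distances greater than $2\epsilon$. It is such a cover. Some realization of the random set approximates at least half of its points, and each point of that realization approximates at most one.

**Step 2: (Proof of (i))** Fix $t$ and $0<\epsilon\le\Lambda_*$. The tails $\Sigma_k=\sum_{k\le j<T}\lambda^j$ satisfy $\Sigma_k\le\lambda^k\Sigma_0$. It follows that $\Sigma_{k+1}\le(1-\delta/\Theta)\Sigma_k$.

Put $T_0=\lceil(\Theta/\delta)\log(2\Lambda_*/\epsilon)\rceil$, and replace all inputs before time $t-T_0$ by one fixed value. This moves $x_t$ by at most $2GM\delta\,\Sigma_{T_0}\le\epsilon$.

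Resample the modified input, with $b=\max\{1,\lfloor c(\epsilon/\Lambda_*)^2\Theta/\delta\rfloor\}$ and $c$ small. By Lemma IV.1 with $q=2$ and Markov's inequality, the additional root-mean-square error over the samples is at most $\epsilon$ with probability at least $1/2$.

Given $\tau$, the approximate reward vector depends only on $u_t$ and on one input from each of at most $T_0/b+2$ blocks. Step 1 yields

$$\log\mathcal N(4\epsilon)\le C(\Lambda_*/\epsilon)^2\log(2\Lambda_*/\epsilon)\log m .$$

In particular, $\log\mathcal N\le C\log m$ at radii above $4\Lambda_*$. Apply (F4) with $\epsilon_0=\min\{B,\Lambda_*/\sqrt N\}$, and then (F2).

**Step 3: (A cover for the constraints)** We may assume $\eta\le\Lambda_*$. Fix any $2N$ values of $\xi$. For a small constant $c$, put

$$q=4+\log(NK),\qquad b=\max\big\{1,\ \lfloor c(\eta/\Lambda_*)^2\Theta/(q\delta)\rfloor\big\}.$$

There are $k\le3Kq/c$ blocks. Define $\tilde V$ as $V$, with $\tilde x_t$ in place of $x_t$, and with $g(\cdot,u_t)$ replaced by its maximum over the inputs used in the block of $t$. Given $\tau$, there are at most $(mm')^k$ such functions of $\xi$.

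If $b=1$, then $\tilde V=V$. Otherwise, let $\Delta$ be the largest value of $|x_t-\tilde x_t|$ over the block starts and the $2N$ disturbances. Lemma IV.1 gives

$$\|\Delta\|_q\le(2Nk)^{1/q}\,C\sqrt c\,\eta\le C'c^{1/4}\eta,$$

where $C'$ is universal and independent of $c$. Both trajectories stay in $\mathcal X$ and have speed at most $M$. Hence $|V-\tilde V|\le\Delta+2Mb\delta\le\Delta+2c\eta$. For small $c$, this is at most $\eta/4$ with probability at least $1/2$.

By Step 1, the vectors of values of $V$ on the $2N$ points have an $\eta/2$-cover in the maximum norm, of size at most $2(mm')^k$.

**Step 4: (Proof of (ii))** Let $\alpha N\ge8$. Suppose that some input has $V\le-\eta$ on the samples and $\mathbb P(V>0)>\alpha$. Draw $N$ further samples. With conditional probability at least $1/2$, at least $\alpha N/2$ of them have $V>0$. Some vector of the cover is then at most $-\eta/2$ on the original samples, and greater than $-\eta/2$ on at least $\alpha N/2$ new ones.

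Pair the old and new samples, and swap each pair with probability $1/2$. For a fixed vector, the event just described has probability at most $2^{-\alpha N/2}$. The original event thus has probability at most $4(mm')^k2^{-\alpha N/2}$. This is at most $\beta$ when $\alpha$ is the stated bound. ∎

### Proof of Theorem V.1

**Step 1: (The system)** Let $\mathcal U$ be the standard basis of $\mathbb R^m$, and let $\xi_t\in\{\pm1\}^m$. Take $x_0=0$ and

$$x_{t+1}=\lambda x_t+\tfrac12\delta M\langle\xi_t,u_t\rangle .$$

The set $\mathcal X=\{x:(1-\lambda)|x|\le\delta M/2\}$ is invariant, and the speed on it is at most $M$. Also $L=(1-\lambda)/\delta\le1/\Theta$. The reward is $x_T+B/2$, clipped to $[0,B]$.

We have $x_T=\sum_td_t\langle\xi_t,u_t\rangle$ with $d_t=\frac12\delta M\lambda^{T-1-t}$. These weights satisfy $\sum_td_t=\Lambda/2$ and $\sum_td_t^2\le B^2/64$. Put

$$\gamma=\min\Big\{1,\ \frac B{4\Lambda},\ \sqrt{\frac{\log m}{2N}}\Big\}.$$

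Draw hidden inputs $u_t^*$ independently and uniformly. Given these, all coordinates of all $\xi_t$ are independent. The coordinate selected by $u_t^*$ has mean $\gamma$, and the others have mean zero.

**Step 2: (Loss from a wrong input)** For any open-loop input, the sum defining $x_T$ without its $t$th term has mean in $[0,B/8]$ and variance at most $B^2/64$. It therefore lies in $[-3B/8,3B/8]$ with probability at least $3/4$. On that event there is no clipping, since $d_t\le B/8$. The reward is nondecreasing in $x_T$. So replacing a wrong $u_t$ by $u_t^*$ gains at least $3\gamma d_t/4$, and

$$J(u^*)-J(u)\ge\tfrac34\gamma\sum_td_t\,\mathbf 1\{u_t\ne u_t^*\}.$$

**Step 3: (Probability of a wrong input)** Data from other times are independent of $u_t^*$ and of the data at time $t$, so they act as internal randomness. Let $P_a$ be the law of the data at time $t$ when $u_t^*=a$, and let $Q$ be the uniform law. Then $\mathbb E_Q(dP_a/dQ)^2=(1+\gamma^2)^N\le\sqrt m$. Two applications of Cauchy–Schwarz give

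$$\frac1m\sum_aP_a(\hat u_t=a)\le\frac{m^{1/4}}m\sum_a\sqrt{Q(\hat u_t=a)}\le m^{-1/4}\le2^{-1/4}.$$

The loss, averaged over $u^*$, is at least $\frac38(1-2^{-1/4})\gamma\Lambda\ge\gamma\Lambda/17$. Some $u^*$ attains at least this average, which proves the claim. ∎

### Proof of Corollary VI.1

Put $d_e=(n+1-e)\bar\kappa^{n-e}$ and $\|x\|_d=\sum_{e\le n}d_e|x_e|$. Then $\bar\kappa d_{e+1}\le(1-1/n)d_e$. Each one-step map is affine with a nonnegative matrix. Summing its weighted columns shows that it contracts $\|\cdot\|_d$ by the factor $\lambda=1-\delta a_-/n$.

Since $|x|\le\|x\|_d\le d_1\sqrt n\,|x|$, Assumption IV.1 holds with

$$G=n^{3/2}\bar\kappa^{n-1},\qquad L=(1+\bar\kappa)a_+,\qquad\Theta\le n/a_- .$$

Choose $R\ge d_1\bar\omega n/a_-$ so that $\mathcal X=\{x\ge0:\|x\|_d\le R\}$ contains all initial states. This set is invariant, and the speed on it is at most $LR+\bar\omega$. On $\mathcal X$, the reward is bounded, and the reward and the constraints (3) are Lipschitz. Rescaling them affects only $C_0$.

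Each constraint function in (3) is nondecreasing in the one speed limit that it involves. The maximum of $g$ over a set of inputs is therefore its value at their componentwise maximum. Hence $m'\le m=|\Gamma|^n$.

Finally, (2) gives $H/\Theta\le1+Ha_-/n$, and $\Lambda_*$ is bounded independently of $\delta$ and $T$. Both statements follow from Theorem IV.1. ∎
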